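# Modulated Sampling Schemes for Signals of Unknown Duration: The Exact Order of Uniform Alias Suppression

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Maleh and Fudge bound the restricted isometry property (RIP) constants of the Nyquist Folding Receiver by assuming that, on one window of duration $T$, the alias with modulation index $m$ has relative height at most $C/\sqrt{mf_{\rm dev}T}$. We determine how far this can be extended when one clock, with peak-to-peak frequency deviation at most $f_{\rm dev}$, must serve every duration and every arrival time. We work in their continuous-time alias model and place no limit on slew rate. An explicit golden-ratio hopping clock keeps every alias below $O(1/\sqrt{f_{\rm dev}T})$ on all windows, with no logarithmic loss. The additional decay $1/\sqrt m$, however, cannot hold on all windows: the best constants $C_m$ of any clock satisfy $\sum_m 1/(mC_m^2)=O(1)$. A constant common to the first $Z$ indices is therefore at least of order $\sqrt{\log Z}$. For each $Z$ we prove that some clock attains this order on the whole time axis.**

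## I. INTRODUCTION

Uniform sampling below the Nyquist rate maps many carrier frequencies to the same alias. A sub-Nyquist receiver must therefore mark each alias with its origin. The random demodulator [3] and its constrained variant [4] do so by mixing the input with a random chip sequence. The Nyquist Folding Receiver [2] instead modulates the phase of its sample clock. A folded tone then carries an integer multiple $m$ of the modulation, which spreads its spectrum and lowers its peak.

Maleh and Fudge [1] turned this into an RIP estimate. They assume that the peak falls like $1/\sqrt m$ and conclude that $\delta_2\le C/\sqrt{f_{\rm dev}T}$. Their worked examples use a linear chirp matched to the observation window. A blind receiver, however, knows neither when a pulse will arrive nor how long it will last. We ask whether a single clock can satisfy their conclusion, or their hypothesis, on all windows at once. The conclusion survives with an absolute constant. The hypothesis does not, and for $Z$ modulation indices its exact price is of order $\sqrt{\log Z}$.

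Two lines of earlier work are close to this question. The first concerns sequences whose Fourier sums have square-root size on every interval. Examples are the quadratic phases of Hardy and Littlewood [5] and the Rudin–Shapiro sequence and its relatives [6], [7]; see [8] for a dynamical treatment of the former. A clock must control many harmonics simultaneously, and the Hardy–Littlewood bound for the $m$th harmonic grows like $\sqrt m$, whereas we need decay.

The second is the theory of $\rho$-irregular paths [9], which asks for decay $m^{-\rho}$ of oscillatory integrals on all subintervals of a bounded interval. Galeati and Gubinelli [10] show that generic $H$-Hölder functions achieve every $\rho<1/(2H)$. Our problem sits at the critical exponents $H=1$, $\rho=1/2$, and on an unbounded time axis. We know of no earlier determination of the loss there.

Section II fixes the model, and Section III explains why the usual modulations fail. Section IV presents the golden-ratio clock. Section V proves the lower bound, and Section VI describes the matching construction. The longer proofs are in the appendices.

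## II. BACKGROUND INFORMATION

Write $e(x)=e^{2\pi ix}$. Let $\{x\}$ be the fractional part of $x$ and $\|x\|$ its distance to $\mathbb Z$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute.

Samples are taken at the times $t_k$ where the phase $\varphi(t)=f_St+\theta(t)$, measured in cycles, is an integer. A *clock of deviation $f_{\rm dev}$* is a Lipschitz function $\theta:\mathbb R\to\mathbb R$ whose derivative lies almost everywhere in an interval of length $f_{\rm dev}$.

In the narrow-band model of [1], the pulse train is proportional to $\sum_m e(m\varphi(t))$. The $m$th alias of a tone present during an interval $I$ is then a translate of

$$A_m(I,\xi)=\int_I e(m\theta(t)-\xi t)\,dt .$$

The unfolded tone has height $|I|$. By conjugation it suffices to consider $m\ge1$. The indices $m\le Z$ correspond to about $2Z$ Nyquist zones.

Recall that the RIP constant $\delta_s$ of a matrix $\Phi$ is the least $\delta$ such that $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $s$-sparse $x$. Hypothesis (8) of [1] is used there through its consequence

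$$|A_m(I,\xi)|\le C\sqrt{\frac{|I|}{mf_{\rm dev}}}\qquad\text{for all } m,\xi, \tag{1}$$

in which the in-band energy has been bounded by the total energy. We quote the resulting theorem for comparison only.

**Theorem 1 (Maleh and Fudge):** In the narrow-band model, suppose that (1) holds on the observation window, of duration $T$, and that $C/\sqrt{f_{\rm dev}T}<1/2$. Then $\delta_2\le C/\sqrt{f_{\rm dev}T}$ and $\delta_s\le s\delta_2$.

**Definition 1:** The *uniform alias constant* $C_m(\theta)\in(0,\infty]$ is the least $C$ for which the inequality in (1) holds, at the index $m$, for every bounded interval $I$ and every real $\xi$.

Rescaling time multiplies $f_{\rm dev}$ by a constant and leaves each $C_m$ unchanged.

## III. PERIODIC MODULATION AND RANDOM MODULATION

If $\theta'$ is periodic, then $e(\theta)$ has a spectral line. At that frequency $|A_1|$ grows linearly in $|I|$, so $C_1=\infty$.

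A slower sweep moves the difficulty to short pulses. A chirp that sweeps $f_{\rm dev}$ in time $T_0\ge1/f_{\rm dev}$ has almost linear phase on windows of length $\frac12\sqrt{T_0/f_{\rm dev}}$. These windows force $C_1\gtrsim(f_{\rm dev}T_0)^{1/4}$.

Independent, identically distributed frequency hops also fail. Almost surely they contain arbitrarily long stretches of almost linear phase, so again $C_1=\infty$.

We also record the best that can be hoped for. Take any clock and any window, say $I=[0,T]$, with $f_{\rm dev}T\ge1$. Subtract a linear function so that $|\theta'|\le f_{\rm dev}/2$, and put $h(t)=\sin(\pi t/T)e(\theta(t))$ on $I$. Then $\|h'\|_2\le2\pi f_{\rm dev}\|h\|_2$, so at least three quarters of the energy $T/2$ lies in $|\xi|\le2f_{\rm dev}$. Since $|\hat h|\le\sup_\xi|A_1|$,

$$\sup_\xi|A_1(I,\xi)|^2\ge\frac{3T}{32f_{\rm dev}}. \tag{2}$$

## IV. RIP ANALYSIS OF A GOLDEN-RATIO CLOCK

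Let $\alpha=(\sqrt5-1)/2$ and $x_j=\{j\alpha\}$, and define

$$\gamma(t)=\int_0^t x_{\lfloor u\rfloor}\,du .$$

The clock $\gamma(f_{\rm dev}t)$ holds the frequency offset $f_{\rm dev}x_j$ during its $j$th hop, which lasts $1/f_{\rm dev}$.

**Theorem 2:** For $\theta(t)=\gamma(f_{\rm dev}t)$, every integer $m\ge1$, every bounded interval $I$ and every real $\xi$,

$$|A_m(I,\xi)|\lesssim\sqrt{|I|/f_{\rm dev}} .$$

The proof is in Appendix 1. By (2), on every window with $f_{\rm dev}T\ge1$, the largest alias of this clock is within a constant factor of that of the best clock designed for that window. The estimate passes to the actual samples.

**Corollary 1:** Use this clock with an integer $Z\ge1$ satisfying $Zf_{\rm dev}\le f_S/4$. Let $I$ be any window of duration $T\ge1/f_{\rm dev}$. Let $\Phi$ have the columns $(e(ft_k))_{t_k\in I}$, normalized to unit length, for $f\in T^{-1}\mathbb Z\cap[0,Zf_S]$. Then

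$$\delta_s\lesssim s\left(\frac1{\sqrt{f_{\rm dev}T}}+\frac{f_{\rm dev}}{f_S}\right).$$

The second term has the size of the error that the narrow-band model neglects.

*Proof.* Scale so that $f_{\rm dev}=1$. Let $f>0$ be the difference of two column frequencies, and let $m\le Z$ be the integer nearest $f/f_S$. At the samples, $e(-ft)=e(m\varphi(t)-ft)$. During one hop the right side is a tone that advances by $y$ cycles per sample, with $|y|\le3/4$.

The function $(e(y)-1)^{-1}-(2\pi iy)^{-1}$ is bounded in this range. Hence the geometric sum over a hop, or part of one, equals $\varphi'$ times the corresponding integral, up to $O(1)$. As $\varphi'=f_S+O(1)$,

$$\sum_{t_k\in I}e(-ft_k)=f_SA_m(I,f-mf_S)+O(T).$$

The integral vanishes if $m=0$, and is $O(\sqrt T)$ otherwise. Divide by the number of samples, which is at least $f_ST/2$, and apply Gershgorin's theorem. □

## V. A LOWER BOUND FOR EVERY CLOCK

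Theorem 2 gives no decay in $m$. The next theorem shows that all the indices draw their decay from a common budget. Its proof is a slope-increment argument, of the kind used in the affine approximation of Lipschitz functions [11].

**Theorem 3:** Every clock satisfies

$$\sum_{m=1}^\infty\frac1{m\,C_m(\theta)^2}\le12288 .$$

In particular, $\max_{m\le Z}C_m\gtrsim\sqrt{\log Z}$, and no clock satisfies (1) for all indices on all windows.

*Proof.* Fix a finite set of indices with $C_m<\infty$, and put $\tau_m=16C_m^2/(mf_{\rm dev})$. If $|I|\ge\tau_m$, then $|A_m(I,\xi)|\le|I|/4$ for all $\xi$.

Let $\ell$ be the chord of $\theta$ over such an interval, and call its slope the slope of $I$. If $|\theta-\ell|\le1/(12m)$ throughout the middle three quarters of $I$, then

$$\operatorname{Re}\int_Ie(m(\theta-\ell))\ge\left(\tfrac34\cos\tfrac\pi6-\tfrac14\right)|I|>\tfrac14|I|,$$

which is impossible. Cut $I$ at a point of the middle part where $|\theta-\ell|>1/(12m)$. Both pieces have length at least $|I|/8$, and the slope of one of them exceeds that of $I$ by at least $1/(12m|I|)$.

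Group the indices into classes $16^{-p-1}<\tau_m\le16^{-p}$, $p\in\mathbb Z$. Let $m_p$ be the least index in a nonempty class. Starting from a long interval, treat the nonempty classes in increasing order of $p$.

At class $p$ the current interval has length at least $16^{-p}$. Divide it into equal parts with length in $[16^{-p},2\cdot16^{-p})$, and keep a part of largest slope. Then apply the cut above with $m=m_p$. The slope rises by at least $16^p/(24m_p)$, and the new interval is long enough for the next class.

All slopes lie in an interval of length $f_{\rm dev}$, so $\sum_p16^p/m_p\le24f_{\rm dev}$. Therefore

$$\sum_m\frac{f_{\rm dev}}{mC_m^2}=\sum_m\frac{16}{m^2\tau_m}\le\sum_p16^{p+2}\frac2{m_p}\le12288f_{\rm dev}.\qquad\square$$

## VI. A MATCHING CONSTRUCTION

**Theorem 4:** For every integer $Z\ge2$ and every $f_{\rm dev}>0$, there is a clock of deviation $f_{\rm dev}$ with $C_m\lesssim\sqrt{\log Z}$ for all $m\le Z$. Consequently

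$$\inf_\theta\ \max_{m\le Z}C_m(\theta)\asymp\sqrt{\log Z}.$$

The clock must depend on $Z$, by Theorem 3 and the divergence of $\sum1/(m\log m)$. It is the sum of three components.

The first is a periodic *dither*, made of signed trapezoids at about $\log Z$ scales. Sharing the deviation among these scales already costs the full factor $\sqrt{\log Z}$. On a window containing $2^k$ trapezoids, choosing the signs to control all $m$ and $\xi$ would cost a further factor $\sqrt k$.

The second component recovers that factor. Its frequency is a sum of cosines of random walks driven by the binary digits of $t$. This frequency is bounded, yet it spreads over at least about $k$ dither steps in any $k$ consecutive scales. The device is related to the bounded Riesz products of Salem and Zygmund [12].

The third component is the golden-ratio clock, which removes the spectral lines of the first two. Appendix 2 shows that it reduces the infinitely many long windows to $Z^{O(1)}$ conditions on a single period. Appendix 3 completes the proof.

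## VII. CONCLUSION

In the continuous-time alias model, one explicit clock attains the rate $1/\sqrt{f_{\rm dev}T}$ of [1] for all durations and arrival times. The accompanying $1/\sqrt m$ law can be made uniform over $Z$ indices at a cost of order $\sqrt{\log Z}$, and at no smaller cost.

These are statements about orders of growth, and the constants have not been optimized. The clock of Theorem 4 is obtained by an existence argument and changes frequency very rapidly. We have not determined the effect of a slew-rate limit, or which sequences $C_m$ permitted by Theorem 3 can be attained.

## APPENDIX 1: PROOF OF THEOREM 2

Fix $m\ge1$ and a real $\zeta$, and put $\omega_j=e(m\alpha j^2/2+\zeta j)$. For a block $J$ of $X\ge1$ consecutive integers, define

$$P(\tau)=\sum_{j\in J}\omega_j\,e(m\tau x_j),\qquad0\le\tau\le1 .$$

We have $\gamma(j+\tau)\equiv\alpha j(j-1)/2+\tau x_j \pmod 1$. Thus, for any 1-periodic $\Theta$ and $\zeta=-\xi-m\alpha/2$,

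$$\int_{J+[0,1)}e(m(\gamma+\Theta)-\xi t)\,dt=\int_0^1e(m\Theta(\tau)-\xi\tau)P(\tau)\,d\tau. \tag{3}$$

We use the classical inequality $\|h\alpha\|\ge1/(3|h|)$ for integers $h\ne0$. It implies that, for $X\ge1$,

$$\sum_r(1+X\|r\alpha\|)^{-2}\lesssim1 \tag{4}$$

when $r$ runs over the integers in any interval of length $X$.

A *bump of length $X$* is a smooth real function $w$ supported in an interval of length $X$, with $|w^{(r)}|\lesssim X^{-r}$ for $r\le2$. For $X\ge1$, summation by parts gives

$$\Big|\sum_jw(j)e(jy)\Big|\lesssim X(1+X\|y\|)^{-2}. \tag{5}$$

We also use the Whitney decomposition with parameter $N\ge1$. It writes the indicator of an interval of length $X$ as a sum of $O(1)$ interior bumps of each length $2^{-a}X$, $0\le a\le\log_2N$, plus a bounded remainder supported within $O(X/N)$ of the endpoints.

**Lemma 1:** For intervals $U\subset\mathbb R$ and $V\subset[0,1)$ of lengths $X$ and $Y$, and any real $\mu$,

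$$\Big|\sum_{j\in U,\ x_j\in V}\omega_je(\mu x_j)\Big|\lesssim1+\sqrt{mXY}.$$

*Proof.* First let $S$ be the sum with the two cutoffs replaced by bumps $w(j)$ and $v(x_j)$, of lengths $X\ge1$ and $Y\le1$, with $v$ supported in $(0,1)$.

Expand $|S|^2$ over pairs $j+h,j$. Only $|h|\le X$ with $\|h\alpha\|\le Y$ occur, and for each $h$ the difference $y=x_{j+h}-x_j$ takes at most two values. The Fourier coefficients of $v(x+y)v(x)$ are $O(Y(1+Y|n|)^{-2})$. By (5),

$$|S|^2\lesssim XY\sum_h\sum_{n\in\mathbb Z}(1+Y|n|)^{-2}(1+X\|(mh+n)\alpha\|)^{-2}.$$

The admissible $h$ are $1/(6Y)$-separated. So, when $n$ is confined to an interval of length $1/Y$, the map $(h,n)\mapsto mh+n$ is $O(1)$-to-one into an interval of length $2mX+1/Y$. Applying (4) and summing over these intervals of $n$ gives $|S|^2\lesssim mXY+1$.

The sharply cut sum has at most $1+3XY$ terms, so we may assume $XY\ge1$. Decompose both cutoffs with $N=XY$. The remainders involve $O(1)$ terms, by the same count. The pairs of bumps contribute $O(\sqrt{mXY}+\log^2(2XY))$ in total. □

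Lemma 1, together with $x_j=\int_0^1\mathbf 1[x_j>y]\,dy$, gives

$$\|P\|_\infty\lesssim\sqrt{mX},\qquad\|P'\|_\infty\lesssim m\sqrt{mX}. \tag{6}$$

In mean square, the dependence on $m$ disappears.

**Lemma 2:** $\int_0^1|P|^2\lesssim X$.

*Proof.* We use Gallagher's device [13]. Put $\delta=1/(4m)$ and $H(y)=\sum_{j\in J}\omega_j\mathbf 1[y\le x_j<y+\delta]$. Then

$$\int H(y)e(m\tau y)\,dy=P(\tau)\int_{-\delta}^0e(m\tau y)\,dy,$$

and the last integral has modulus at least $\delta/2$. By Plancherel's theorem, it suffices to prove $\int|H|^2\lesssim\delta X$.

On $[-\delta,0]\cup[1-\delta,1]$, Lemma 1 gives $|H|^2\lesssim X$. On $[0,1-\delta]$, $H$ agrees with the case $w=\mathbf 1_J$ of

$$H_w(y)=\sum_jw(j)\,\omega_j\mathbf 1[\{j\alpha-y\}<\delta].$$

For a bump $w$ of length $X'\ge1$, (5) gives

$$\int_0^1|H_w|^2\lesssim\sum_{|h|\le X'}(\delta-\|h\alpha\|)_+\,X'(1+X'\|mh\alpha\|)^{-2}.$$

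In every nonzero term $\|mh\alpha\|=m\|h\alpha\|\ge\|h\alpha\|$, so (4) bounds the sum by $O(\delta X')$. Apply the Whitney decomposition with $N=X$ and the triangle inequality in $L^2$. □

To prove Theorem 2, scale to $f_{\rm dev}=1$. The complete hops in $I$ contribute $O(\sqrt{|I|})$, by (3) with $\Theta=0$, Lemma 2 and the Cauchy–Schwarz inequality. The rest of $I$ contributes at most $\min(|I|,2)\lesssim\sqrt{|I|}$. □

## APPENDIX 2: COVERING NUMBERS OF THE THETA SUMS

Let $\mathcal P_m$ be the set of all functions $P/\sqrt X$, as $J$ and $\zeta$ vary. That normalized theta sums depend on boundedly many parameters is a known principle [14]. We need a version that is quantitative in $m$.

**Lemma 3:** For $0<\eta<1/2$, the set $\mathcal P_m$ contains an $\eta$-net, in the uniform norm on $[0,1]$, of size $(2m/\eta)^{O(1)}$.

*Proof.* It suffices to cover $\mathcal P_m$ by this many balls of radius $O(\eta)$. Put $M=\lceil m/\eta^2\rceil$. After shifting $j$,

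$$P(\tau)=\sum_{0\le j<X}e(m\alpha j^2/2+\zeta_1j+\zeta_0)\,e(m\tau\{y+j\alpha\}),$$

with $y,\zeta_0,\zeta_1\in[0,1)$. If $X\le M$, the range of $y$ splits into at most $X+1$ intervals, on each of which this is $O(M^2)$-Lipschitz in the three parameters. A grid settles this case.

Now let $X>M$. Fix a smooth unimodal $W$, supported in $[0,1]$, with maximum value 1 on $[1/M,1-1/M]$ and with $|W^{(r)}|\lesssim M^r$ for $r\le4$. Insert the factor $W(j/X)W(\{y+j\alpha\})$ in the sum. Writing $W$ and $1-W$ as averages of indicators of level sets, Lemma 1 bounds the change by $O(1+\sqrt{mX/M})=O(\eta\sqrt X)$.

The Fourier coefficients $c_h(\tau)$ of $W(x)e(m\tau x)$ are $O(\min(1,M^2/h^2))$. The modified sum, divided by $\sqrt X$, equals $\sum_hc_h(\tau)e(\zeta_0+hy)S(h)$, where

$$S(h)=X^{-1/2}\sum_jW(j/X)\,e(m\alpha j^2/2+(\zeta_1+h\alpha)j).$$

Lemma 1 gives $|S(h)|\lesssim\sqrt m$, so discarding $|h|>M^3$ costs $O(\eta)$.

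By Dirichlet's theorem there are coprime $a,q$ with $1\le q\le X$ and $|qm\alpha/2-a|\le1/X$. Put $\lambda=X/q$ and $\beta=X^2(m\alpha/2-a/q)$. Since $1/(3qm)\le\|qm\alpha\|\le2/X$, we have $1\le\lambda\le6m$ and $|\beta|\le6m$. Expanding $e(aj^2/q)$ in characters modulo $q$ and applying Poisson summation gives

$$S(h)=\sqrt\lambda\sum_{n\in\mathbb Z}G(n)\,V_\beta\big(\lambda(n+q\zeta_1+hq\alpha)\big),$$

where

$$G(n)=q^{-1/2}\sum_{j\bmod q}e\big((aj^2-nj)/q\big),\qquad V_\beta(v)=\int W(u)e(\beta u^2+uv)\,du .$$

Here $|G|\le\sqrt2$. With $a\bar a\equiv1\pmod q$, the substitution $j\mapsto j+\bar a\nu$ shows that

$$G(r+2\nu)=G(r)\,e(-\bar a(\nu^2+r\nu)/q),\qquad r=0,1.$$

Let $y_0,y_1\in[0,2)$ be the residues of $q\zeta_1$ and $q\alpha$ modulo 2. Shifting $\nu$ by an integer affine function of $h$ yields

$$S(h)=\sqrt\lambda\sum_{r=0,1}G(r)\sum_{\nu\in\mathbb Z}e(R_r(\nu,h))\,V_\beta\big(\lambda(r+2\nu+y_0+hy_1)\big).$$

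Each $R_r$ is a real polynomial of degree at most two. Its arguments are integers, so its coefficients may be taken in $[0,1)$.

Our approximation to $P/\sqrt X$ now depends only on $y,\zeta_0,\lambda,\beta,y_0,y_1,G(0),G(1)$ and twelve polynomial coefficients, all of size $O(m)$. The function $V_\beta(v)$ and its first derivatives in $v$ and $\beta$ are bounded by $M^{O(1)}(1+|v|)^{-4}$. Since $|h|\le M^3$, the approximation is $M^{O(1)}$-Lipschitz in these parameters. A grid completes the proof. □

## APPENDIX 3: PROOF OF THEOREM 4

### A. The clock

Choose an integer $L\asymp\log Z$, larger than a suitable absolute constant, with $Z\le2^{L-1}$. Put $Q=2^{3L}$. A *cell of generation $n$* is a dyadic subinterval of $[0,1)$ of length $2^{-n}$. Let $\rho_p(t)=\pm1$ encode the $p$th binary digit of $t$.

Write each position $1\le p\le5L$ as $p=52(q-1)+4a+r$, with $q\ge1$, $0\le a\le12$ and $1\le r\le4$. Its *type* is $r$. Its weight is $w_p=2^{-13v(q)-a}$, where $2^{v(q)}$ is the largest power of two dividing $q$. These weights have two properties.

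**(W1)** For large $k$ and each $r$, any $k$ consecutive positions contain a set of positions of type $r$ whose sum $U=\sum w_p\rho_p$ can be coupled, within $O(k^{-13})$, to a variable $U^*$ having a unimodal density bounded by $O(k^{-1/2})$.

Indeed, the values of $q$ that occur realize every valuation up to $\log_2k-O(1)$. So there are $\gtrsim k$ positions of type $r$ and weight 1, and one of each weight $2^{-1},\dots,2^{-N}$, with $2^{-N}\lesssim k^{-13}$. Adding an independent uniform variable on $[-2^{-N},2^{-N}]$ makes the sum over the latter positions uniform on $[-1,1]$. The density of $U^*$ is then a binomial histogram.

**(W2)** The sum of $w_p\rho_p$ over the positions of one type among $k$ consecutive positions takes $(2k)^{O(1)}$ values.

This holds because all but at most one of the $q$ involved have $2^{v(q)}\le k$.

Define

$$S_{r,n}=L^{-1/2}\sum_{p\le n,\ p\text{ of type }r}w_p\rho_p,\qquad S_r=S_{r,5L}.$$

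Let $\sigma$ be a continuous 1-periodic function with

$$\sigma'=LQ\sum_{r=1}^4\cos S_r-\text{constant}.$$

Let $b$ be the trapezoid that rises linearly from 0 to 1 on $[0,1]$, equals 1 on $[1,2]$, falls linearly to 0 on $[2,3]$, and vanishes elsewhere. For each *level* $3L<n\le4L$ and $0\le c<2^n$, let $b_{n,c}$ be the 1-periodization of $Q2^{-n-1}b(2^nt-c)$. Given signs $\epsilon_{n,c}$, put

$$\psi_n=\sum_c\epsilon_{n,c}b_{n,c},\qquad\Psi_n=\sum_{l<n}\psi_l,\qquad\Theta=\sigma+\Psi_{4L+1},\qquad\theta=\gamma+\Theta .$$

On a cell of generation $n$, exactly three trapezoids of level $n$ are nonzero: one rising, one flat and one falling. There $\psi_n'$ is $Q/2$ times the difference of two distinct sign variables. Thus $\theta$ is a clock of deviation $11LQ$. By rescaling, it suffices to choose the signs so that

$$|A_m(I,\xi)|\lesssim\sqrt{|I|/(mQ)}\qquad\text{for all }m\le Z,\ I,\ \xi. \tag{7}$$

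For a cell $I$ of generation $j$, set

$$\Lambda=\Lambda(I)=1+\sqrt L\max_r|\sin S_{r,j}(I)| .$$

By independence of the digits, the mean of $e^{iS_r}$ over a cell of generation $p$ is

$$\kappa_{r,p}e^{iS_{r,p}},\qquad\kappa_{r,p}=\prod_{p'>p,\ p'\text{ of type }r}\cos(w_{p'}/\sqrt L)\in[1/4,1]. \tag{8}$$

Hence the means of $\sigma'$ over a generation-$p$ subcell of $I$ and over either of its halves differ by at most $Q\sqrt L\max_r|\sin S_{r,p}|\le Q(\Lambda+p-j)$. Summing these bounds with weights $2^{-p}$ controls the distance from $\sigma$ to its chord. The $\psi_l$ with $l\le j$ are affine on $I$, and the others sum to $O(Q|I|)$. Therefore

$$\sigma+\Psi_n=\text{affine}+O(Q\Lambda|I|)\quad\text{on }I. \tag{9}$$

### B. Fixing the signs in rounds

We use a martingale decomposition, as is customary for the Fourier decay of random measures [15]. The signs are fixed in increasing order of level. Each level has four *rounds*, one for each residue of $c$ modulo 4. The trapezoids in a round have disjoint supports.

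Fix $m\le Z$, and let $F(t)$ be the mean of $e(m\Theta(t))$ when the signs not yet fixed are independent and fair. At the end, $F=e(m\Theta)$. At the start, $F=0$: the flat trapezoids contribute the factor $\prod_{l=3L+1}^{4L}\cos(\pi mQ2^{-l})$, which vanishes at $l=3L+v(m)+1$.

A round of level $n$ changes $F$ by

$$\Delta F=\sum_c\epsilon_{n,c}f_c,\qquad f_c=e(m(\sigma+\Psi_n))\,g_c .$$

Here $g_c$ is the product of

- $i\sin(2\pi mb_{n,c})$;
- $e(m\epsilon_{n,c'}b_{n,c'})$, over the earlier rounds of level $n$;
- $\cos(2\pi mb_{l,c'})$, over all later rounds.

Put

$$z=mQ2^{-n},\qquad D=\max(z,1/z).$$

The sine is at most $\pi z$ in modulus. By the double-angle formula, the flat trapezoids of the later levels contribute

$$\prod_{l>n}|\cos(\pi mQ2^{-l})|=\frac{|\sin\pi z|}{2^{4L-n}\sin(\pi m2^{-L})}\le\frac1{2z}.$$

Thus $|g_c|\le\min(1,\pi/D)$.

On a cell of generation $n$, use the coordinate $u=\{2^nt\}$. For given $m$ and a given round, $g_c$ is then one of $O(1)$ functions of $u$. Each is $O(z+z^2)$-Lipschitz, since the factors of level $l>n$ have derivative $O(z^22^{n-l})$.

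In a round of level $n$, a *test* is a complex vector $a=(a_c)$ attached to a cell $I$ of generation at most $n$. It is supported on the $c$ of that round with $c2^{-n}\in I$, and it has a *budget* $\beta(a)>0$.

**Lemma 4:** Suppose that, for every $t$, the tests attached to cells containing $t$ have total budget at most $1/2$. Then the signs of the round can be chosen so that every test satisfies

$$\Big|\sum_c\epsilon_{n,c}a_c\Big|\le\sqrt{8\log(4/\beta(a))}\,\|a\|_2 .$$

*Proof.* Let $\beta(I)$ be the total budget attached to $I$. Working from small cells to large ones, we construct a law on the signs belonging to $I$. It will be invariant under $\epsilon\mapsto-\epsilon$, pass all tests attached to $I$ and its subcells, and satisfy, for real $y$,

$$\mathbb E\,e^{\langle y,\epsilon\rangle}\le\exp\Big(\tfrac12\sum_cs_cy_c^2\Big),\qquad s_c=\prod_{c2^{-n}\in I'\subseteq I}(1-\beta(I'))^{-1}\le2 .$$

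Start from the product of the laws of the two halves of $I$, or from fair signs at generation $n$. Chernoff's bound, applied to real and imaginary parts, shows that a test $a$ attached to $I$ fails with probability at most $\beta(a)$.

Condition on the symmetric event that all these tests pass. If $M=\mathbb E\cosh\langle y,\epsilon\rangle$ before conditioning, then afterwards this mean is at most

$$1+\frac{M-1}{1-\beta(I)}\le M^{1/(1-\beta(I))},$$

by $\cosh\ge1$ and Bernoulli's inequality. By symmetry, this completes the induction. Take any signs in the support of the law for $[0,1)$. □

At most one trapezoid of a round meets $I$ without starting in $I$. We call it the *stray* trapezoid and bound it separately.

### C. The variance estimate

Let $n$ be a level, $I$ a cell of generation $j=n-k$, and $E\subset I$ a uniformly random cell of generation $n$. Put

$$\mathbf y(E)=(\Psi_n'(E),S_{1,n}(E),\dots,S_{4,n}(E)).$$

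Part D will enforce the following property before level $n$ begins.

**(B)** For every such $I$ with $k\ge1$, the law of $\mathbf y(E)$ changes by $O(1/k)$ in total variation if the signs of the levels $l>j+k/2$ are replaced by independent fair signs.

**Lemma 5:** Assume (B). Let $k\ge0$ and $K=1+k+\log_2\Lambda(I)$. If $|g|\le1$ and $g$ is $O((1+z)^3)$-Lipschitz on $[0,1]$, then for every $\xi$,

$$\mathcal M:=\mathbb E_E\Big|\frac1{|E|}\int_Ee(m(\sigma+\Psi_n)-\xi t)\,g(\{2^nt\})\,dt\Big|^2\lesssim\frac{z^{-1}+z^{1/2}}K .$$

*Proof.* Since $\mathcal M\le1$, we may assume that $K$ is large and $1/K\le z\le K^2$. Note that $K\le5L$.

Consider a cell $E'\subset I$ of generation $n'\le\min(j+K,5L)$, and put $z'=mQ2^{-n'}$. For points $t<t'$ of $E'$ with local coordinates $u,u'\in[0,1]$, the increment $m(\sigma(t')-\sigma(t))$ equals

$$z'L\sum_r|\Gamma_r|\cos(S_{r,n'}(E')+\arg\Gamma_r)$$

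plus a term independent of $E'$. Here $\Gamma_r=\int_u^{u'}e^{i(S_r-S_{r,n'})}$, taken in the local coordinate, is also independent of $E'$.

Suppose $u'-u\ge1/K$. Split $[u,u']$ into maximal dyadic intervals, at most two of each length $2^{-a}$. By (8), each contributes $2^{-a}\kappa e^{i\phi}$ with $\kappa\in[1/4,1]$ and $|\phi|\le a/\sqrt L$. Since $\sum a2^{-a}\lesssim(u'-u)\log K$ and $L$ is large,

$$|\Gamma_r|\asymp u'-u,\qquad|\arg\Gamma_r|\lesssim(\log K)/\sqrt L .$$

Take $U_r$ from (W1) in a run of $\gtrsim K$ positions in $(j,n']$, and fix the other digits. Averaging over $U_r$ produces a factor of modulus

$$\chi_r=\Big|\mathbb E\,e\big(z'L|\Gamma_r|\cos(y_r+U_r/\sqrt L)\big)\Big| ,$$

where $y_r$ is fixed. All the angles that occur lie within $O(K/\sqrt L)$ of $S_{r,j}(I)$, so their sines are $O((\Lambda+K)/\sqrt L)$. Replacing $U_r$ by $U_r^*$ therefore costs

$$O\big(z'(\Lambda+K)K^{-13}\big). \tag{10}$$

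After this replacement, the angle has a unimodal density bounded by $O(\sqrt{L/K})$.

*Case 1: $\Lambda\le K^{10}$.* Then $k\ge K/2$. Take $n'=n$. The squared modulus in $\mathcal M$ depends on $E$ only through $\mathbf y(E)$, so at a cost of $O(1/K)$ we may resample the signs as in (B).

The resampled levels contribute a slope whose law does not depend on $E$. The slope of the other levels depends only on the digits up to $j+k/2$. So we may take $U_1,\dots,U_4$ from positions in $(j+k/2,n]$ and condition on $\Psi_n'$ and the remaining digits. The $U_r$ remain independent, with unchanged laws.

Van der Corput's lemma gives $|\int_He(\lambda\cos y)\,dy|\lesssim(1+|H|)\lambda^{-1/2}$ for every interval $H$ and $\lambda>0$. Integrating over the level sets of the density, and using (10), gives

$$\chi_r\lesssim(zK(u'-u))^{-1/2}+1/K .$$

Expand the square in $\mathcal M$. The pairs with $|u'-u|<1/K$ contribute $O(1/K)$, and for the others we multiply the four bounds. Thus

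$$\mathcal M\lesssim\frac1K+\int_0^1\min\big(1,(zKu)^{-2}\big)\,du\lesssim\frac1K+\frac1{zK}.$$

*Case 2: $\Lambda>K^{10}$.* Choose $n'$ with $K^2\le z'\Lambda<2K^2$. Then

$$\Lambda/(2K^3)\le2^{n'-n}\le\Lambda ,$$

so $n<n'\le5L$ and $K/2\le n'-j\le K$.

On a cell $E'\subset I$ of generation $n'$, the weight $g$ oscillates by $O(K^9/\Lambda)=O(1/K)$. After subtracting a linear function common to all of $I$, the phase $m\Psi_n$ oscillates on $E'$ by at most $z'k=O(1/K)$. By the Cauchy–Schwarz inequality, for some $\xi'$,

$$\mathcal M\lesssim\frac1K+\mathbb E_{E'}\Big|\frac1{|E'|}\int_{E'}e(m\sigma-\xi't)\,dt\Big|^2 .$$

Expand the square, and use only the type $r$ that attains the maximum in $\Lambda$. All the relevant angles have $|\sin|\ge\Lambda/(2\sqrt L)$. For $u'-u\ge1/K$, the first-derivative test and (10) give

$$\chi_r\lesssim\sqrt{\frac LK}\cdot\frac{\sqrt L}{z'L|\Gamma_r|\Lambda}+K^{-11}\lesssim K^{-3/2}.$$

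Hence $\mathcal M\lesssim1/K$. □

Each $f_c$ occupies three cells of generation $n$. Apply Lemma 5 to each of the $O(1)$ possible shapes of $Dg_c/\pi$. Since $2^{-n}=z/(mQ)$, we obtain

$$\sum_c\Big|\int_If_c\,e(-\xi t)\,dt\Big|^2\lesssim\frac{|I|2^{-n}}{D^2}\cdot\frac{z^{-1}+z^{1/2}}K\lesssim\frac{|I|}{mQ}\cdot\frac{D^{-1/2}}K . \tag{11}$$

### D. The three families of tests

In every round we apply Lemma 4 to the following three families together. They depend only on signs already fixed. Their budgets over any point $t$ sum to at most $1/20$, $6/20$ and $1/20$, respectively.

*1) Tests enforcing (B).* Let the round have level $l$. Consider each level $n>l$ and each cell $I$ of generation $j=n-k$ with $l>j+k/2$. The signs of the levels up to $j$ are already fixed, and the remaining slope is $Q$ times an integer in $[-k,k]$. By (W2), $\mathbf y(E)$ has $(2k)^{O(1)}$ possible values.

Track the probability of each value, with the unfixed signs taken to be fair. Each $E$ meets at most one trapezoid of the round. So the round changes this probability by $\sum_c\epsilon_{l,c}a_c$, where $|a_c|\le3\cdot2^{j-l}$ and there are at most $2^{l-j}+1$ terms.

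Omit the stray term, attach these vectors to $I$, and let them share equally a budget of $2^{-k}/20$. This is within the stated total, because $\sum_{j<l<n}2^{j-n}\le1$. Each probability then changes by $O(\sqrt k\,2^{-k/4})$. Summing over the values and over at most $4k$ rounds gives $(2k)^{O(1)}2^{-k/4}\lesssim1/k$. Thus (B), and hence (11), holds when level $n$ is reached.

*2) Tests for short windows.* Let the round have level $n$. Fix a cell $I$ of generation $n-k$, with $k\ge0$, and an integer $d$. Put $\eta=2^{-k-|d|}$.

Among the $m\le Z$ with $2^d\le z<2^{d+1}$, choose a maximal $\eta/(Q\Lambda|I|)$-separated set. It has at most $1+2^{d+k}\Lambda/\eta$ elements. For each chosen $m$ and each $\xi\in(\eta/|I|)\mathbb Z$, form the vector $a_c=\int_If_c\,e(-\xi t)\,dt$, omitting the stray term. Retain it only if some $|a_c|>\eta2^{-n}$.

Parseval's identity gives $\sum_\xi\|a\|_2^2\le|I|^2/\eta$, so at most $4^k\eta^{-3}$ vectors are retained for each $m$. In all there are $2^{O(K+|d|)}$ tests. Attach them to $I$ and let them share equally a budget of $2^{-k-|d|}/20$.

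Now take any $m$ in this range and any $\xi$. By (9) and the bound $|\partial g_c/\partial m|\lesssim Q2^{-n}$, the modulus of $\int_I\Delta F\,e(-\xi t)\,dt$ is within $O(\eta|I|)$ of its value at some grid pair. The affine part in (9) is absorbed into $\xi$. This error, a discarded vector and the stray term each contribute

$$O(2^{-n}/D)\lesssim D^{-1/2}\sqrt{|I|/(mQ)}.$$

For a retained vector, Lemma 4 costs a factor $O(\sqrt{K+|d|})$, while (11) gains $\sqrt K$. Since $D\asymp2^{|d|}$,

$$\Big|\int_I\Delta F\,e(-\xi t)\,dt\Big|\lesssim D^{-1/5}\sqrt{\frac{|I|}{mQ}} . \tag{12}$$

For cells shorter than $2^{-n}$, (12) follows directly from $|\Delta F|\le\pi/D$.

For fixed $m$, the sum of $D^{-1/5}$ over all rounds is $O(1)$. Hence

$$\Big|\int_Ie(m\Theta-\xi t)\,dt\Big|\lesssim\sqrt{\frac{|I|}{mQ}} \tag{13}$$

for every cell $I$. Any subinterval of $[0,1]$ is, up to a null set, a disjoint union of cells with at most two of each generation. So (13) holds for it too.

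*3) Tests for long windows.* For each $m\le Z$, take a $2^{-2L}$-net of $\mathcal P_m$ from Lemma 3. For each $\Pi$ in the net and each $\xi\in2^{-2L}\mathbb Z$ with $|\xi|\le2^{8L}$, attach to $[0,1)$ the test

$$a_c=\int_0^1f_c\,\Pi\,e(-\xi t)\,dt .$$

These $2^{O(L)}$ tests share equally a budget of $1/20$.

Replace $\Pi$ by its means on the cells of generation $2L$. By (6) the uniform error is $O(2^{-L/2})$, and by Lemma 2 the resulting step function has $L^2$ norm $O(1)$. Each $f_c$ meets at most two of these cells, and on them $K\ge L$. Thus (11) gives

$$\|a\|_2^2\lesssim\frac{D^{-1/2}}{mQL}+\frac{2^{-L}2^{-n}}{D^2}\lesssim\frac{D^{-1/2}}{mQL}.$$

Lemma 4 costs a factor $O(\sqrt L)$. Summing over the rounds, we obtain

$$\Big|\int_0^1e(m\Theta-\xi t)\,\Pi(t)\,dt\Big|\lesssim(mQ)^{-1/2}. \tag{14}$$

Since $2^{-2L}\le(mQ)^{-1/2}$, this extends to all $\Pi\in\mathcal P_m$ and all $|\xi|\le2^{8L}$. For larger $|\xi|$ it follows by integration by parts, because (6) bounds $e(m\Theta)\Pi$ and its derivative by $O(2^{6L})$.

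### E. Completion of the proof

Any bounded interval consists of a block of complete unit intervals and at most two pieces of unit intervals. The block satisfies (7), by (3) and (14). On each of the other pieces $\gamma$ is affine and can be absorbed into $\xi$, so (13) applies.

This proves (7), and hence $C_m\lesssim\sqrt{L}\lesssim\sqrt{\log Z}$ for $m\le Z$. Theorem 3 supplies the matching lower bound. □
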